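\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}

\title{Unbounded Relaxation Gaps for Total Variation Problems with Two or More Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a scalar unknown, the co-area formula turns total variation minimization with an arbitrary data term into a convex problem without loss. Functional lifting extends this relaxation to vector-valued unknowns, where it is known to be inexact. We show that it is not exact even up to a constant factor. For two channels with values in $\{0,\dots,n\}$, on a cube of any fixed dimension $d\ge2$, the worst ratio of the original to the relaxed minimum over nonnegative data terms is at least $c\log n/\log\log n$. Up to the factor $\log\log n$, this matches the upper bound that follows from known rounding schemes. Adding correlations of bounded order does not remove the gap: on planar pixel grids, level $r$ of the moment--sum-of-squares hierarchy has worst ratio at least $c\,r^{-2}(\log n/\log\log n)^{1/2}$. Both lower bounds also hold for discrete optical flow with a brightness constancy term. For $M$ binary channels and general data, lifting can lose a factor $c\log M$. For labels in the unit square, we obtain a measure-valued map of finite lifted variation whose support has no selection of bounded variation.
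\end{abstract}

\section{Introduction}
Let $\Omega=(0,1)^d$ with $d\ge2$, and let $(S,\delta)$ be a finite metric space of labels. This paper is concerned with convex relaxations of
\begin{equation}\label{model}
\min_{u\in BV(\Omega;S)}H(u):=\int_\Omega g(x,u(x))\dd x+\beta J(u),\qquad
J(u):=\int_{\Sigma_u}\delta(u^+,u^-)\dd\mathcal H^{d-1}.
\end{equation}
Here $\beta>0$, the data term $g\ge0$ is bounded and measurable, and $u^\pm$ are the traces of $u$ on its jump set $\Sig_u$; see \cite{AFP}. Our main case is $S=S_n^M:=\{0,\dots,n\}^M$ with the $\ell^1$-distance. Then $u$ has $M$ channels and $J(u)=\sum_{i=1}^M\int_\Omega|Du_i|$, so that the channels interact only through $g$. Optical flow, color restoration and multi-phase segmentation lead to problems of this form.

For $n=M=1$, one may replace $\{0,1\}$ by $[0,1]$ and threshold the solution. This is the exact relaxation studied by Chan, Esedo\=glu and Nikolova \cite{CEN} and by Burger, Dong and Hinterm\"uller \cite{BDH}. The latter authors also treat the model of Vese and Chan \cite{VC} with $M$ indicator functions. Their relaxation of it is exact, but it is convex only in each channel separately. The standard way to obtain a jointly convex problem is \emph{functional lifting}. One replaces the label $u(x)$ by a probability measure $\mu(x)\in\mathcal P(S)$ and solves
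\begin{equation}\label{lifted}
\inf_{\mu:\Omega\to\mathcal P(S)}\mathcal E(\mu):=\int_\Omega\langle g(x,\cdot),\mu(x)\rangle\dd x+\beta\JJ(\mu),
\end{equation}
where
\[
\JJ(\mu):=\sup_q\int_\Omega\langle\operatorname{div}_xq(x,\cdot),\mu(x)\rangle\dd x .
\]
The supremum runs over all $q\in C^1_c(\Omega\times S;\R^d)$ with $|q(x,a)-q(x,b)|\le\delta(a,b)$. On Dirac-valued maps $\JJ$ equals $J$, and it is the largest convex functional of local integral form with this property \cite{CCP,LLS,LS}. We define the \emph{gap} $\Gamma_d(S)$ as the least constant such that
\[
\min H\le\Gamma_d(S)\,\inf\mathcal E\qquad\text{for all $g\ge0$ and $\beta>0$.}
\]

For one channel, $\Gamma_d(S_n^1)=1$ for every $n$ \cite{CCP,Ish,PCBC}. For vector-valued and manifold-valued labels, \eqref{lifted} and its variants are widely used and often return almost integral solutions \cite{GSC,Laude,LSKC}. They are not always exact; see \cite{CCP}, and \cite{Lav} for the failure of the corresponding superposition principle. One would therefore like an approximate co-area formula whose constant does not deteriorate as the labels are refined. Lellmann, Lenzen and Schn\"orr \cite{LLS} proved such a formula with constant $2\max\delta/\min_{a\ne b}\delta(a,b)$, which is $4n$ for $S_n^2$. On finite graphs, the work of Kleinberg and Tardos \cite{KT} and its refinements \cite{CKNZ,FRT} give $O(\log|S|)$. This order is attained for suitably chosen graphs and metrics \cite{KKMR}, and a related obstruction for planar labels is given in \cite{NS}. Those constructions do not live on an image domain. The distinction matters, because the closely related $0$-extension problem has an unbounded gap on general graphs but a bounded one on planar graphs \cite{CKR}. We know of no earlier unbounded lower bound for $\Gamma_d$ with $d$ fixed.

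In this paper we show that no such approximate co-area formula exists for two channels. For $d\ge2$ and $n\ge3$,
\begin{equation}\label{intro}
c\,\frac{\log n}{\log\log n}\le\Gamma_d(S_n^2)\le C\,d\log n .
\end{equation}
Throughout, $c$ and $C$ denote positive absolute constants. The lower bound is the new part. It shows that a planar domain, a constant weight and planar labels already produce nearly the worst behavior possible for this number of labels. We then prove that on planar pixel grids the gap remains unbounded at every fixed level of the Sherali--Adams and Lasserre hierarchies. All of these statements concern worst-case data, and the examples need very large $n$.

The proof of \eqref{intro} rests on a nested construction in which the relaxed cost is almost conserved from one scale to the next, while every labeling pays a fixed amount at each scale. The amount paid is the jump part needed to correct a vector field that is not a gradient, as in Alberti's Lusin-type theorem \cite{Alb}. The bound for the hierarchies uses a different mechanism. It adds multivalued perturbations with square-summable slopes at many scales, an idea found in Schioppa's construction of unrectifiable normal currents \cite{Sch}, and combines them with Grigoriev's lower bound for parity constraints \cite{Gri}.

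Section~\ref{sec:main} proves \eqref{intro}, first on pixel grids and then in $BV$. Section~\ref{sec:sos} treats the hierarchies. Consequences for multi-phase labeling, optical flow and continuous label spaces follow in Section~\ref{sec:appl}, and Section~\ref{sec:concl} lists what remains open.

\section{Inexact relaxation in BV-space}\label{sec:main}
We first study a discrete version of \eqref{model} and then transfer the result to the continuum.

\subsection{An auxiliary problem}
Regard $\Z^2$ as a graph with nearest-neighbor edges, and let $G_T=\{0,\dots,T-1\}^2$. For a finite set $F\subset\Z^2$ and $u:F\to S$, let $J(u;F)$ be the sum of $\delta(u(x),u(x'))$ over the edges $xx'$ with both ends in $F$. Let $\Per(F)$ be the number of edges with exactly one end in $F$. The auxiliary problem and its lifting are
\begin{align}
&\min_{u:G_T\to S}\ \sum_xg(x,u(x))+J(u;G_T),\label{grid}\\
&\min_{\mu:G_T\to\mathcal P(S)}\ \sum_x\langle g(x,\cdot),\mu(x)\rangle+\sum_{xx'}W(\mu(x),\mu(x')),\label{gridlp}
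\end{align}
where $W$ is the Wasserstein-$1$ distance of $(S,\delta)$. We denote by $\gamma(S)$ the supremum, over $T$ and $g\ge0$, of the ratio of the two minima.

Our data terms are given by nonempty \emph{lists} $L(x)\subset S$: the function $g(x,\cdot)$ vanishes on $L(x)$ and is large elsewhere. We call $u$ a \emph{selection} if $u(x)\in L(x)$ for all $x$. If the large values are large enough, then \eqref{grid} is the minimum of $J$ over all selections. Any $\mu$ supported on the lists has no data cost in \eqref{gridlp}.

\subsection{Nested tracks}
Write pixels as $x=(s,t)$ and think of $t$ as time. Labels lie in $\Z^2$, and $|\cdot|$ is their $\ell^1$-norm. The idea is to replace a label that moves upward with speed $v$ by a caterpillar track. The links on one side of the track rest, and those on the other side move with speed $2v$. The mean speed is still $v$, so the relaxed cost hardly changes. The two sides exchange their roles from one vertical strip of pixels to the next. A selection must either cross the track, which is expensive, or jump between links, because its velocity is not a gradient. Each moving link is then replaced by a smaller track.

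Fix an integer $k\ge10$. For $0\le j\le k$ put
\[
v_j=2^{k-j},\quad \tau_j=k^{4j},\quad h_j=v_j\tau_j,\quad \ell_j=k\tau_j,\quad D_j=k^2h_j,\quad Q=k^3 .
\]
At level $j$, the track has speed $v_j$, width $D_j$, and $Q$ links per side at spacing $h_j$. The strips have width $\ell_j$. For $j\ge1$ we have
\begin{equation}\label{scales}
v_{j-1}=2v_j,\qquad h_{j-1}=2h_j/k^4,\qquad v_j\le h_j/k^4,\qquad v_j\ell_j=kh_j .
\end{equation}

Let $\mu_0(s,t)$ be the Dirac mass at $(0,v_0t)$. For $j\ge1$ let
\[
\varepsilon=\varepsilon_j(s):=\lfloor s/\ell_j\rfloor\bmod2,\qquad \omega:=\lfloor t/\tau_j\rfloor .
\]
We define $\mu_j(s,t)$ as the average of the following $2Q$ probability measures, where $q=0,\dots,Q-1$:
\begin{itemize}
\item the \emph{fast link} $q$, which is $\mu_{j-1}(s,t)$ translated by $(\varepsilon D_j,\,(q-\omega)h_j)$;
\item the \emph{slow link} $q$, which is the Dirac mass at $((1-\varepsilon)D_j,\,(q+\omega+1)h_j)$.
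\end{itemize}
The lists are $L_j(x):=\supp\mu_j(x)$.

The \emph{anchor} of a fast link is the translate of $(0,v_{j-1}t)$ by the same vector. The anchor of a slow link is its atom. If $t=\tau_j(\omega+\varphi)$ with $\varphi\in[0,1)$, the anchors of the fast and the slow link $q$ have second coordinates
\begin{equation}\label{anchors}
v_jt+(q+\varphi)h_j\qquad\text{and}\qquad v_jt+(q+1-\varphi)h_j .
\end{equation}
By induction it follows that
\begin{equation}\label{radius}
L_j(s,t)\subset(0,v_jt)+\{z\in\Z^2:\ z_1,z_2\ge0,\ |z|\le\rho_j\},
\end{equation}
where $\rho_0=0$ and $\rho_j=\rho_{j-1}+D_j+Qh_j$. A second induction, using \eqref{scales}, gives
\begin{equation}\label{rho}
\rho_j\le2k^3h_j,\qquad \rho_{j-1}\le4h_j/k .
\end{equation}

The relaxed cost per pixel is bounded independently of $k$.

\begin{lemma}\label{lem:relaxed}
For every $T$, the sum of $W(\mu_k(x),\mu_k(x'))$ over the edges of $G_T$ is at most $5T^2$.
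\end{lemma}

\begin{proof}
We use that $W$ is jointly convex and invariant under translations.

Let $a_j=W(\mu_j(s,t),\mu_j(s,t+1))$, so that $a_0=v_0$. If $\tau_j$ does not divide $t+1$, the slow links and the translation vectors of the fast links do not change. Hence $a_j\le a_{j-1}/2$.

If $\tau_j$ divides $t+1$, then $Q-1$ slow links and $Q-1$ translation vectors persist. We move the two remaining links across the track. The last fast link at time $t$ has its anchor at height $(Q+\omega+1)h_j-2v_j$. We send it to the new slow link, at height $(Q+\omega+1)h_j$. The first slow link has height $(\omega+1)h_j$. We send it to the new fast link, whose anchor has the same height. Each move carries mass $1/(2Q)$ over a distance of at most $D_j+2v_j+\rho_{j-1}\le2D_j$. Hence
\[
a_j\le\tfrac12a_{j-1}+\frac{2h_j}{k}\,\mathbf 1_{\{\tau_j\mid t+1\}} .
\]
Let $A_j$ be the sum of $a_j$ along one column of $G_T$. Then $A_j/v_j\le A_{j-1}/v_{j-1}+2T/k$. Since $A_0\le v_0T$ and $v_k=1$, we obtain $A_k\le3T$.

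Next let $b_j=W(\mu_j(s,t),\mu_j(s+1,t))$, so that $b_0=0$. If $\ell_j$ does not divide $s+1$, then $b_j\le b_{j-1}/2$. Otherwise the two sides of the track exchange their roles, and we send each link to the link with the same number on the same side. By \eqref{anchors} the distance is at most $h_j+\rho_{j-1}\le2h_j$. Hence
\[
b_j\le\tfrac12b_{j-1}+2h_j\,\mathbf 1_{\{\ell_j\mid s+1\}} .
\]
Since $h_j/\ell_j=v_j/k$, the same summation bounds the sum of $b_k$ along a row by $2T$.
\end{proof}

A selection, in contrast, pays at every level. To make the induction close, we prove this on arbitrary pixel sets with a perimeter correction.

\begin{lemma}\label{lem:selection}
Let $0\le j\le k$, let $F\subset\Z^2$ be finite, and let $u(x)\in L_j(x)$ for all $x\in F$. Then
\begin{equation}\label{key}
J(u;F)+\frac{D_j}{4}\Per(F)\ge\frac j4\,v_j\,|F| .
\end{equation}
\end{lemma}

\begin{proof}
The case $j=0$ is trivial. Let $j\ge1$, assume the claim for $j-1$, and write $v,h,\ell,D$ for $v_j,h_j,\ell_j,D_j$.

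\emph{Step 1: reduction to one side of the track.} Each $u(x)$ belongs to a link, so $u_1(x)\in\sigma D+[0,\rho_{j-1}]$ for exactly one $\sigma\in\{0,1\}$. This splits $F$ into $F_0$ and $F_1$. An edge between the two parts costs at least $D-\rho_{j-1}\ge D/2$, and it adds $2$ to $\Per(F_0)+\Per(F_1)-\Per(F)$. Thus the left-hand side of \eqref{key} for $F$ is at least the sum of those for $F_0$ and $F_1$. We may therefore assume that $\sigma$ is constant on $F$.

Call a pixel $(s,t)$ \emph{fast} if $\varepsilon_j(s)=\sigma$, and \emph{slow} otherwise. Then $u(x)$ lies in a fast link exactly when $x$ is fast. Let $F^+$ be the set of fast pixels of $F$. Let $N$ be the number of \emph{mixed} edges of $F$, that is, those joining a fast and a slow pixel. The set $F$ consists of at most $\Per(F)/2$ maximal horizontal runs. A run of length $m$ contains at least $(m-\ell)/2$ fast pixels and at most $m/\ell+1$ mixed edges. Hence
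\begin{equation}\label{counts}
|F^+|\ge\frac{|F|}2-\frac\ell4\Per(F),\qquad N\le\frac{|F|}{\ell}+\frac12\Per(F).
\end{equation}

\emph{Step 2: the selection must change links.} Let $\psi(x)$ be the height of the anchor of the link containing $u(x)$. Then $0\le u_2(x)-\psi(x)\le\rho_{j-1}$. Moreover, $\psi(x)=p(x)+2vt$ at fast pixels and $\psi(x)=p(x)$ at slow pixels, with $p(x)\in h\Z$. For an edge of $F$ from $x$ to its right or upper neighbor $x'$, define the defect
\[
\kappa(xx')=\begin{cases}|\psi(x')-\psi(x)-2v|&\text{if the edge is vertical and $x$ is fast,}\\ |\psi(x')-\psi(x)|&\text{otherwise.}\end{cases}
\]
On an edge that is not mixed we have $\kappa=|p(x')-p(x)|$, which is either $0$ or at least $h$.

For $x\in F$, consider the boundary cycle of the square of side $\ell$ with lower left corner $x$. Exactly one of its two vertical sides is fast. If the cycle lies in $F$, the increments of $\psi$ around it sum to zero, so its defects sum to at least $2v\ell$. If it does not lie in $F$, it contains an edge counted by $\Per(F)$. Every edge of $\Z^2$ lies on $2\ell$ square cycles of side $\ell$. Therefore at least $|F|-2\ell\Per(F)$ of the cycles lie in $F$, and
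\begin{equation}\label{defects}
\sum\kappa\ge v\,\bigl(|F|-2\ell\Per(F)\bigr).
\end{equation}

\emph{Step 3: these jumps add to the cost of the finer levels.} Divide $F^+$ into the cells $C_p=\{x\in F^+:p(x)=p\}$. On $C_p$ the map $u-(\sigma D,p)$ is a selection of $L_{j-1}$. By the induction hypothesis,
\[
J(u;C_p)\ge\frac{j-1}2\,v\,|C_p|-\frac{D_{j-1}}4\Per(C_p).
\]
Let $E$ be the set of edges of $F$ that are mixed or have $\kappa>0$. No edge of $E$ lies inside a cell, and every edge of $F$ that leaves a cell belongs to $E$. Hence $\sum_p\Per(C_p)\le\Per(F)+2|E|$. An edge of $E$ costs at least $\kappa-2v-\rho_{j-1}$, and by \eqref{scales} and \eqref{rho},
\[
2v+\rho_{j-1}+\tfrac12D_{j-1}\le\Bigl(\frac2{k^4}+\frac4k+\frac1{k^2}\Bigr)h\le\frac h2 .
\]
Adding the costs of the cells and of the edges in $E$ gives
\[
J(u;F)\ge\frac{j-1}2\,v\,|F^+|-\frac{D_{j-1}}4\Per(F)+\sum_E\Bigl(\kappa-\frac h2\Bigr).
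\]
On the edges of $E$ that are not mixed we have $\kappa-h/2\ge\kappa/2$. So the last sum is at least $\frac12\sum\kappa-\frac12hN$. We insert \eqref{counts} and \eqref{defects} and use $v\ell=kh$ and $j\le k$. This yields
\[
J(u;F)\ge\Bigl(\frac{j-1}4+\frac12-\frac1{2k}\Bigr)v|F|-\Bigl(\frac{k^2}8+\frac1{2k^2}+k+\frac14\Bigr)h\Per(F).
\]
For $k\ge10$ the first bracket is at least $j/4$ and the second is at most $k^2/4$. This proves \eqref{key}.
\end{proof}

\begin{theorem}\label{thm:grid}
For $n\ge3$ we have $\gamma(S_n^2)\ge c\log n/\log\log n$.
\end{theorem}

\begin{proof}
Take $T=k^{4k+3}$ and the lists $L_k$ on $G_T$. By \eqref{radius} and \eqref{rho} they lie in $S_{3T}^2$. Since $D_k=T/k$ and $\Per(G_T)=4T$, Lemma \ref{lem:selection} shows that every selection satisfies
\begin{equation}\label{final}
J(u;G_T)\ge\Bigl(\frac k4-\frac1k\Bigr)T^2\ge\frac k5\,T^2 .
\end{equation}
Together with Lemma \ref{lem:relaxed}, this gives $\gamma(S_n^2)\ge k/25$ whenever $n\ge3k^{4k+3}$. For large $n$, the largest such $k$ is of order $\log n/\log\log n$. For the remaining $n$ the claim follows from $\gamma\ge1$.
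\end{proof}

The first channel serves only to keep the two sides of each track apart. Without it, a selection could always move to the resting side, in agreement with the exactness of the scalar relaxation.

\subsection{The full problem}
For the upper bound we use the following result of Chekuri, Khanna, Naor and Zosin \cite{CKNZ}, which relies on the tree embeddings of \cite{FRT}. On any finite graph, with nonnegative edge weights, nonnegative data and any finite metric space $S$ with $|S|\ge2$, the minimum of \eqref{grid} is at most $C\log|S|$ times the minimum of \eqref{gridlp}.

\begin{proposition}\label{prop:transfer}
For $d\ge2$ and $|S|\ge2$ we have $\gamma(S)/\sqrt2\le\Gamma_d(S)\le Cd\log|S|$.
\end{proposition}

\begin{proof}
By scaling $g$ we may take $\beta=1$. Given data $g$ on $G_T$, use the data $Tg(x,\cdot)$ on the cell $\frac1T(x+(0,1)^2)\times(0,1)^{d-2}$, and extend a grid function $\mu$ to be constant on each cell. In the definition of $\JJ$, the normal component of $q(y,\cdot)$ on a face is $1$-Lipschitz on $S$. The divergence theorem therefore gives
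\begin{equation}\label{pc}
\JJ(\mu)\le\frac1T\sum_{xx'}W(\mu(x),\mu(x')).
\end{equation}
Hence $T\inf\mathcal E$ is at most the minimum of \eqref{gridlp}.

Conversely, let $u\in BV(\Omega;S)$. For $z\in(0,1)^d$ put $u_z(x)=u((x+(z_1,z_2))/T,z_3,\dots,z_d)$. Let $\nu$ be the normal to $\Sigma_u$. By slicing \cite{AFP} and the triangle inequality,
\begin{equation}\label{sample}
\int J(u_z;G_T)\dd z\le T\int_{\Sigma_u}\delta(u^+,u^-)\,(|\nu_1|+|\nu_2|)\dd\mathcal H^{d-1}\le\sqrt2\,T\,J(u).
\end{equation}
The data cost of $u_z$ has average equal to $T$ times that of $u$. So the minimum of \eqref{grid} is at most $\sqrt2\,T\min H$. This proves the first inequality.

For the second, fix $g$ and $\mu$, divide $\Omega$ into cubes of side $1/T$, and let $g^T$ and $\mu^T$ be the averages over the cubes. Fix a direction $e_i$. On each interior face normal to $e_i$, choose a Kantorovich potential for the two adjacent values of $\mu^T$. Take the zero potential on the boundary faces. Interpolate linearly in $x_i$ and multiply by $e_i$. The resulting field satisfies the constraint in the definition of $\JJ$, and its divergence is constant on each cube. Cutting off and mollifying preserves the constraint and approximates the divergence in $L^1$. Hence
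\[
T^{1-d}\sum_{xx'\parallel e_i}W(\mu^T(x),\mu^T(x'))\le\JJ(\mu).
\]
The result quoted above now provides a labeling $u$, constant on the cubes, with
\[
H(u)\le C\log|S|\Bigl(\int_\Omega\langle g^T,\mu^T\rangle\dd x+d\,\JJ(\mu)\Bigr).
\]
Letting $T\to\infty$ completes the proof.
\end{proof}

Since $S_n^2$ is an isometric subset of $S_n^M$, Theorem \ref{thm:grid} and Proposition \ref{prop:transfer} give the main result.

\begin{theorem}\label{thm:main}
For all $d\ge2$, $M\ge2$ and $n\ge3$,
\[
c\,\frac{\log n}{\log\log n}\le\Gamma_d(S_n^M)\le C\,dM\log n .
\]
\end{theorem}

In particular, any rounding scheme for \eqref{lifted}, efficient or not, must sometimes return an energy that exceeds the relaxed value by this factor. If the metric may be chosen freely, the order $\log|S|$ is attained on planar domains. The next example shows this. It is modeled on the lower bound of \cite{AKPW} for spanning trees of the grid.

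\begin{example}\label{ex:cover}\rm
Let $T=2^K$. For $2\le j\le K$, tile $G_T$ by squares of $2^j\times2^j$ pixels and mark the central face of each tile. Choose $\alpha_j:\{\text{edges}\}\to\Z_2$ whose sum around a face is $1$ exactly at these marks, and put $\alpha=(\alpha_j)_j$. Let $S=G_T\times\Z_2^{K-1}$. Join $(x,\sigma)$ to $(x',\sigma+\alpha(xx'))$ for each edge $xx'$, and let $\delta$ be the graph distance truncated at $T$. The uniform measures on the lists $L(x)=\{x\}\times\Z_2^{K-1}$ have relaxed cost at most $2T^2$.

Let $(x,\sigma(x))$ be a selection. Each tile of level $j$ contains $2^{j-2}$ disjoint cycles around its mark, at distance at least $2^{j-2}$ from all marks of level $j$. Each such cycle has an edge with $\sigma_j(x')-\sigma_j(x)\ne\alpha_j(xx')$. A path between the two labels of this edge projects, together with the edge, to a closed walk around a mark of level $j$. So the edge costs at least $2^{j-2}$. Thus at least $T^22^{-j-2}$ edges cost at least $2^{j-2}$, for every $j$, and $J\ge(K-1)T^2/32$. Since $|S|\le T^3$, we get $\Gamma_d(S)\ge c\log|S|$.
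\end{example}

\section{Moment relaxations of higher order}\label{sec:sos}
Problem \eqref{gridlp} uses only the joint laws of adjacent labels. One may try to close the gap by adding joint laws of more pixels, however far apart, and semidefinite constraints.

Let $V_r$ be the span of the real functions on $S^{G_T}$ that depend on at most $r$ pixels. For $r\ge2$, \emph{level $r$} of the moment--sum-of-squares hierarchy \cite{Las} minimizes $\pE$ of the objective in \eqref{grid} over all linear functionals $\pE$ on $V_{2r}$ with
\[
\pE[1]=1,\qquad\pE[f^2]\ge0\quad\text{for all }f\in V_r .
\]
An indicator function equals its square, so $\pE$ induces consistent probability laws on all sets of $r$ pixels. Level $r$ is therefore at least as tight as \eqref{gridlp} and as the Sherali--Adams relaxation \cite{SA} with marginals on $r$ pixels. Let $\gamma_r(S)$ be its gap, again taken over all $T$ and $g\ge0$.

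\subsection{A parity system}
Put $m=16r+1$. On the $m\times m$ grid graph, attach a sign $\xi_e\in\{\pm1\}$ to each edge. Fix a vertex $o$, and require
\begin{equation}\label{parity}
\prod_{e\ni p}\xi_e=\begin{cases}-1&\text{if }p=o,\\ \phantom{-}1&\text{at all other vertices }p.\end{cases}
\end{equation}
Multiplying all equations shows that there is no solution. The next lemma is Grigoriev's construction \cite{Gri}, specialized to this graph. We include the short proof.

\begin{lemma}\label{lem:parity}
There is a linear functional $\pE$ on the multilinear polynomials in $\xi$ of degree at most $8r$ with the following properties: $\pE[1]=1$, $\pE[\xi_e]=0$ for all $e$, \eqref{parity} holds after applying $\pE$, and $\pE[f^2]\ge0$ whenever $\deg f\le4r$.
\end{lemma}

\begin{proof}
For a vertex set $X$, let $\partial X$ be its edge cut. Put $\theta(X)=-1$ if $o\in X$, and $\theta(X)=1$ otherwise. If $|\partial X|<m$, then some row and some column are uncut. Hence exactly one of $X$ and its complement contains a full row. Call the other one \emph{small}. If $X$ and $X'$ are small and $|\partial X|+|\partial X'|<m$, then some row misses both sets, so $X\triangle X'$ is small.

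For an edge set $A$ with $|A|\le8r$, write $\xi^A=\prod_{e\in A}\xi_e$. Put $\pE[\xi^A]=\theta(X)$ if $A=\partial X$ with $X$ small, and $\pE[\xi^A]=0$ if $A$ is not a cut. The first three properties are immediate.

Call two sets of at most $4r$ edges equivalent if their symmetric difference is a cut. In each class fix $A_0$, and write $A\triangle A_0=\partial X_A$ with $X_A$ small. Then $\pE[\xi^A\xi^{A'}]$ equals $\theta(X_A)\theta(X_{A'})$ for equivalent sets and vanishes otherwise. So the moment matrix is positive semidefinite.
\end{proof}

\subsection{Encoding parity by continuity}
We now build a Lipschitz family of maps $w(\cdot\,;\xi):\R^2\to\R^2$ from which the signs can be read. Call a site $(i,i')\in\Z^2$ a \emph{vertex} if both coordinates are even. Call it an \emph{edge} if exactly one is odd; it joins the two adjacent vertices. Tile the vertices by $m\times m$ blocks, starting at the origin, and delete the edges between different blocks. Each block carries a copy of \eqref{parity}.

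Color the edges with $0,1,2,3$ so that edges sharing a vertex have different colors. Put $z_e=(1,10^l)$ if $e$ has color $l$. Define $Z_e=\xi_ez_e$ at edges, $Z_p=\sum_{e\ni p}\xi_ez_e$ at vertices, and $Z=0$ at all other sites.

Let $\chi_i$ be the continuous function that equals $1$ on $[2i,2i+1]$, vanishes outside $[2i-1,2i+2]$, and is affine on the two remaining unit intervals. Set
\[
w(s,t;\xi)=\sum_{i,i'}\chi_i(s)\chi_{i'}(t)Z_{(i,i')} .
\]
The \emph{plateau} of the vertex $(i,i')$ is $[2i,2i+1]\times[2i',2i'+1]$. The \emph{wire} of an edge is the convex hull of the plateaus of its two ends. Each block has its plateaus and wires in a square of side $4m$, and these \emph{block squares} tile the plane.

\begin{lemma}\label{lem:gadget}
The map $w$ has the following properties.
\begin{itemize}
\item[(a)] It is linear in $\xi$, and it is bounded and Lipschitz in $(s,t)$ with absolute constants. On each unit square with integer corners it depends on at most four signs.
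\item[(b)] If $\xi_e\ne\xi'_e$, then $|w(\cdot\,;\xi)-w(\cdot\,;\xi')|\ge2c_0$ on the wire of $e$, where $c_0>0$ is absolute.
\item[(c)] On a unit square with integer corners, consider all differences $w(\cdot\,;\xi)-w(\cdot\,;\xi')$ that do not vanish identically there. The set where at least one of them has norm at most $\eta$ has measure at most $C\sqrt\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
On a unit square only the sites in a set $\{i,i+1\}\times\{i',i'+1\}$ contribute. This set contains one vertex, and its edges are incident to that vertex. This gives (a).

At a point of the wire of $e$ we have $w=\xi_ez_e+\lambda\sum_{e'}\xi_{e'}z_{e'}$. Here $\lambda\in[0,1]$, and $e'$ runs over the other edges at one end of $e$. Half of the difference in (b) is therefore $\pm(z_e+\lambda\sum c_{e'}z_{e'})$ with $c_{e'}\in\{0,\pm1\}$. If this vector were zero, then $\sum c_{e'}\ne0$ and $(\sum c_{e'})z_e=\sum c_{e'}z_{e'}$. The second coordinate would give a nontrivial relation among distinct powers of $10$ with integer coefficients in $[-3,3]$, which is impossible. Compactness in $\lambda$ gives (b).

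For (c), only finitely many differences occur up to translation. Each has a nonzero component $P(s,t)=(1-t)P_0(s)+tP_1(s)$ on $[0,1]^2$, with $P_0$ and $P_1$ affine. Outside a set of $s$ of measure $C\sqrt\eta$ we have $\max(|P_0(s)|,|P_1(s)|)\ge\sqrt\eta$. For such $s$, the set of $t$ with $|P(s,t)|\le\eta$ has measure at most $C\sqrt\eta$.
\end{proof}

\subsection{The gap at level $r$}
We add $k$ rescaled copies of $w$. Under $\pE$ their increments are independent and centered, so they cost $\sqrt k$. A selection has to jump at each scale and pays $k$.

\begin{theorem}\label{thm:sos}
For all $r\ge2$ and $n\ge3$,
\[
\gamma_r(S_n^2)\ge\frac c{r^2}\Bigl(\frac{\log n}{\log\log n}\Bigr)^{1/2}.
\]
\end{theorem}

\begin{proof}
Let $k$ be the largest integer with $k^{15k}\le n$. Since $\gamma_r\ge1$, we may assume that $k$ is large and $r\le k$. Put
\[
B=4mk^5,\qquad \ell_j=B^j,\qquad T=4m\ell_k,\qquad\eta=k^{-3}.
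\]
Take separate families of signs $\xi^1,\dots,\xi^k$ and define
\begin{equation}\label{sum}
U(x;\xi^1,\dots,\xi^k)=\sum_{j=1}^k\ell_j\,w(x/\ell_j;\xi^j),\qquad x\in G_T .
\end{equation}
The values of $\ell_kU$ are integer vectors of norm at most $C\ell_k^2\le Ck^{14k}$. After this dilation and a translation, all labels lie in $S_n^2$. Neither operation changes the ratio, so we work with $U$. The list $L(x)$ consists of the values \eqref{sum} for all signs such that, for every $j$, the family $\xi^j$ satisfies \eqref{parity} at $p$ whenever $x/\ell_j$ lies on the plateau of $p$.

\emph{The relaxed cost.} Take the product of the functionals of Lemma \ref{lem:parity} over all levels and over the finitely many blocks involved. A tensor product of positive semidefinite matrices is positive semidefinite. So the product is nonnegative on squares of polynomials of degree at most $4r$ in each block. By Lemma \ref{lem:gadget}(a), a function of $r$ pixels of $U$ is such a polynomial. Substituting \eqref{sum} therefore defines a feasible functional for level $r$.

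On the signs that determine one or two pixels, this functional is a true probability law, with independent levels. It satisfies the relevant parity constraints almost surely, so the data cost is zero. For an edge $xx'$, the difference $U(x)-U(x')$ is a sum of $k$ independent, centered, bounded terms. Hence $\pE|U(x)-U(x')|\le C\sqrt k$, and the relaxed cost is at most $C\sqrt k\,T^2$.

\emph{Good blocks.} The block squares of level $j$, dilated by $\ell_j$, tile $[0,T]^2$. For $i>j$, each of them lies in one dilated unit square of level $i$, and its side is at most $k^{-5}\ell_i$. Call a block of level $j$ \emph{bad} if, for some $i>j$, some signs $\xi,\xi'$ and some point $x$ of its square,
\[
0<|w(x/\ell_i;\xi)-w(x/\ell_i;\xi')|<\eta .
\]
By the Lipschitz bound, this difference then has norm at most $2\eta$ on the whole square. By Lemma \ref{lem:gadget}(c), the fraction of bad blocks is at most $Ck\sqrt\eta\le1/2$.

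\emph{The cost of a selection.} Let $u$ be a selection. For each $x$ choose admissible signs $\xi^1(x),\dots,\xi^k(x)$ that represent $u(x)$. Fix a good block of level $j$ and an offset $a\in\{0,\dots,\ell_j-1\}$. Represent each vertex $p$ of the block by the pixel $2\ell_jp+(a,a)$, and each edge $e$ by the straight pixel path between its ends. After division by $\ell_j$, these lie on the plateau of $p$ and in the wire of $e$.

Suppose that $\xi^j_e(x)$ were constant along the path of $e$, for every $e$ in the block. These constants would solve \eqref{parity}. Hence there are an edge $e$ and adjacent pixels $x,x'$ on its path with $\xi^j_e(x)\ne\xi^j_e(x')$. Put
\[
\Delta_i=w(x/\ell_i;\xi^i(x))-w(x/\ell_i;\xi^i(x')),\qquad 1\le i\le k .
\]
By the Lipschitz bound, $|u(x)-u(x')-\sum_i\ell_i\Delta_i|\le Ck$. By Lemma \ref{lem:gadget}(b), $|\Delta_j|\ge2c_0\ge\eta$. Let $i\ge j$ be the largest index with $\Delta_i\ne0$. Since the block is good, $|\Delta_i|\ge\eta$. All other terms together have norm at most $C\ell_ik/B\le\eta\ell_i/2$. Therefore
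\[
|u(x)-u(x')|\ge\tfrac12\ell_i|\Delta_i|\ge c_0\ell_j ,
\]
where for $i>j$ we used $\eta B\ge2c_0$.

Different offsets and different blocks use disjoint pixel edges. So the number $N_j$ of edges with cost at least $c_0\ell_j$ satisfies $N_j\ge\frac12(T/4m\ell_j)^2\ell_j$. Because the $\ell_j$ grow geometrically,
\[
J(u;G_T)\ge\frac{c_0}2\sum_{j=1}^k\ell_jN_j\ge\frac{c_0\,kT^2}{64\,m^2}.
\]
The ratio of the two costs is at least $c\sqrt k/r^2$, and $k$ is of order $\log n/\log\log n$.
\end{proof}

Thus a bounded gap for two channels requires a level of at least $c(\log n/\log\log n)^{1/4}$.

\section{Applications}\label{sec:appl}
We now apply these results to several models for which lifting is used.

\subsection{Multi-phase labeling with $M$ indicator functions}
The multi-phase model of \cite{BDH,VC} encodes $2^M$ phases by $u\in BV(\Omega;\{0,1\})^M$ and penalizes $\sum_i\int_\Omega|Du_i|$. This is \eqref{model} with $S=S_1^M$. We allow a general data term for each phase, and make no claim about the particular quadratic term used in those papers.

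Unary encoding embeds $S_n^2$ isometrically in $S_1^{2n}$. So Theorem \ref{thm:sos} also holds for $S_1^M$, with $M\ge3$ in place of $n$. For lifting itself, a direct argument gives a logarithmic bound. It resembles the lower bound for oblivious routing on grids \cite{BL}.

\begin{theorem}\label{thm:cube}
For $d\ge2$ and $M\ge2$ we have $\Gamma_d(\{0,1\}^M)\ge c\log M$.
\end{theorem}

\begin{proof}
We may assume that $M$ is large. Take $T=\lfloor\sqrt{M/2}\rfloor$ and use one channel for each edge of $G_T$, so that a label is a set $P$ of edges. Fix a pixel $x_0$. Let $L(x)$ consist of the sets $P$ whose vertices of odd degree form $\{x\}\triangle\{x_0\}$. For an edge $e=xx'$, the map $P\mapsto P\triangle\{e\}$ is a bijection from $L(x)$ to $L(x')$. The uniform measures on the lists therefore have relaxed cost at most $2T^2$.

Let $(P_x)$ be a selection. Its cost is the number of \emph{jump pairs} $(e,f)$, where $e=xx'$ and $f\in P_x\triangle P_{x'}$. We measure distances in the maximum norm, using midpoints for edges. Let $\ell\le T/8$, and consider a square cycle in $G_T$ with opposite corners $x$ and $y=x+(4\ell,4\ell)$.

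The set $P_x\triangle P_y$ contains a path from $x$ to $y$. For each $i=\ell,\dots,2\ell-1$, this path has an edge $f$ leading from distance $i$ to distance $i+1$ from $x$. Such an edge has distance greater than $\ell$ from at least one of the two arcs of the cycle between $x$ and $y$. Since $f\in P_x\triangle P_y$, this arc contains an edge $e$ such that $(e,f)$ is a jump pair. The distance of $e$ and $f$ lies in $(\ell,6\ell]$.

So each cycle yields $\ell$ such pairs. There are at least $T^2/4$ cycles, and each edge lies on at most $8\ell$ of them. Hence at least $T^2/32$ jump pairs have distance in $(\ell,6\ell]$. Summing over $\ell=1,6,6^2,\dots$ gives $J\ge cT^2\log T$, and Proposition \ref{prop:transfer} applies.
\end{proof}

\subsection{Optical flow}
In total variation optical flow the label is a displacement. Given images $f_0$ on $G_T$ and $f_1$ on $G_T+S_n^2$, the data term is $g(x,a)=|f_0(x)-f_1(x+a)|$. This special form does not improve the worst case.

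\begin{corollary}\label{cor:flow}
The lower bounds of Theorems \ref{thm:grid} and \ref{thm:sos} remain valid, with a smaller constant $c$, if only data terms of this form are allowed.
\end{corollary}

\begin{proof}
Both proofs use lists $L(x)\subset S_n^2$ on a grid $G_T$ with $T\le n$. Let $f_0$ take distinct positive multiples of a large number $\Lambda$ as values. Put $f_1(x+Ta)=f_0(x)$ for $x\in G_T$ and $a\in L(x)$, and $f_1=0$ elsewhere. This is well defined, because $x+Ta$ determines $x$ modulo $T$. Then $g(x,\cdot)$ vanishes on $TL(x)$ and is at least $\Lambda$ at all other displacements. Dilating the lists by $T$ preserves the ratio, and it replaces $n$ by at most $n^2$.
\end{proof}

\subsection{Further applications}

\subsubsection{Other norms and manifold-valued labels}
The lower bounds come from lists, so they pass to every label space that contains a rescaled bi-Lipschitz copy of $S_n^2$. The ratio decreases by at most the distortion. This covers every norm on $\R^M$ with $M\ge2$. It also covers the manifold-valued setting of \cite{LSKC}. Indeed, let $X$ be a compact Riemannian manifold of dimension at least two, and let $S\subset X$ be finite and $\epsilon$-dense. Take a planar lattice in a chart, with spacing a sufficiently large multiple of $\epsilon$, and replace its points by nearest points of $S$. This gives a copy of $S_n^2$ with bounded distortion and $n\ge c_X/\epsilon$. Hence, for small $\epsilon$,
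\[
\Gamma_d(S)\ge c_X\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)},
\]
where $c_X>0$ depends only on $X$.

\subsubsection{Continuous labels}
Let $S=[0,1]^2$ and $J(u)=\int_\Omega|Du_1|+\int_\Omega|Du_2|$, and define $\JJ$ as before. Here a single smooth data term shows that the gap is infinite.

\begin{corollary}\label{cor:cont}
Let $d\ge2$. There is a measurable $\mu:\Omega\to\mathcal P([0,1]^2)$ with $\JJ(\mu)<\infty$ such that no $u\in BV(\Omega;\R^2)$ satisfies $u(x)\in\supp\mu(x)$ almost everywhere. Moreover, there is a nonnegative $g\in C^\infty(\overline\Omega\times[0,1]^2)$ with
\[
\sup_{\beta>0}\frac{\inf\mathcal E}{\beta}<\infty\qquad\text{and}\qquad\lim_{\beta\to0}\frac{\min H}{\beta}=\infty .
\]
\end{corollary}

\begin{proof}
It suffices to treat $d=2$ and to extend constantly in the other variables. Choose disjoint closed squares $\Omega_k\subset\Omega$ of side $k^{-2}$, $k\ge10$, that accumulate at one point. On $\Omega_k$ place the instance from the proof of Theorem \ref{thm:grid}, with its labels divided by $3T$. Elsewhere let $\mu$ be the Dirac mass at $0$.

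By Lemma \ref{lem:relaxed} and \eqref{pc}, the square $\Omega_k$ and its boundary contribute at most $10k^{-2}$ to $\JJ$. Hence $\JJ(\mu)<\infty$. By \eqref{final} and \eqref{sample}, a selection has variation at least $1/(22k)$ in $\Omega_k$. These numbers are not summable, which proves the first claim.

Let $Y$ be the closure of $\{(x,a):a\in\supp\mu(x)\}$. For almost every $x$ its section is $\supp\mu(x)$. Choose a smooth $g\ge0$ with zero set $Y$. Then $\inf\mathcal E\le\beta\JJ(\mu)$. If $\min H/\beta$ were bounded along a sequence $\beta\to0$, the minimizers would be bounded in $BV$ and their data costs would tend to zero. A subsequence would converge almost everywhere to a selection of bounded variation, which is impossible.
\end{proof}

By Fubini's theorem, this $\mu$ is not the family of one-point laws of any random $BV$ map. For scalar labels, thresholding always produces such a random map.

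\section{Conclusion}\label{sec:concl}
The exactness of thresholding has no counterpart up to a constant factor once a second channel is present. For labels in $\{0,\dots,n\}^2$, the worst-case gap of the tightest local convex relaxation is $(\log n)^{1-o(1)}$ in every fixed dimension $d\ge2$. On planar grids it stays unbounded at each fixed level of the moment--sum-of-squares hierarchy.

We have not removed the factor $\log\log n$ in Theorem \ref{thm:main}, and we do not know the exact order of the gap in Theorems \ref{thm:sos} and \ref{thm:cube}. The results concern these relaxations only. They do not assert computational hardness, and they do not exclude convex programs of a different kind. They do show that a constant-factor guarantee for lifting with two channels, uniform in the label resolution, needs assumptions on the data.

\end{document}
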